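# Scheduling Service Updates: Anytime Square-Root Guarantees Force Triple-Logarithmic Regret at Critical Instances

Claude

*Autonomous unpublished manuscript*

**Abstract:** Narayana, Ravikanti, Deshpande and Moharir study when to update a service whose reward decays with its age, and give the regret bound $8M\log T/\Delta_{\min}$ for $M$ candidate update periods. We determine how far this can be improved as $T\to\infty$, for fixed $M$, fixed costs and any instance with a unique best period. An explicit test sorts instances into easy ones, hard ones and the critical ones on the boundary between them. Our main result is that every horizon-free policy with worst-case regret $O(\sqrt T)$ has regret at least $(\tfrac12-o(1))\,C\log\log\log T$ at every critical instance, for an explicit $C>0$. One such policy attains this bound, has bounded regret at easy instances, and at hard instances has the smallest coefficient of $\log T$ possible for a consistent policy. We also show that the best asymptotic replacement for $8M$, uniformly over costs and instances, is exactly $\frac14+\sum_{k=3}^M\frac1{4k-2}$.

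**Keywords:** service updates, structured bandits, regret lower bounds, law of the iterated logarithm

## 1. Introduction

A service hosted at the network edge loses value as it ages, and refreshing it uses bandwidth. In the model of Narayana et al. [1], the refresh costs are known and the decreasing reward curve must be learned. They give a logarithmic upper bound on regret, and a logarithmic lower bound when the costs are locally concave at the best period.

A scheduler that uses the best period sees the reward curve up to that age for free. Because the curve decreases, the last value seen also caps all later values. If this cap rules out every longer period, exploration can stop. If it leaves room for a better one, logarithmic exploration is needed.

Between these cases, the cap may allow a longer period to tie with the best one but not to beat it. The usual lower bound gives nothing at such a *critical* instance. The scheduler, however, only estimates the cap, and its estimate keeps crossing to the side where exploration looks necessary. We find the exact cost of these crossings. For horizon-free policies, the optimal regret at a critical instance with a unique best period is as follows.

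| Required worst-case regret | Optimal regret at the instance |
|---|---|
| $O(\sqrt T)$ | $(\frac12+o(1))\,C\log\log\log T$ |
| $O(\sqrt T(\log\log T)^{\alpha})$, $0<\alpha<\frac12$ | $(\frac12-\alpha+o(1))\,C\log\log\log T$ |
| $O(\sqrt{T\log\log T})$ | bounded |

Critical instances lie on finitely many hyperplanes. Our policy also covers all other instances with a unique best period, and this lets us find the best leading constant in the upper bound of [1]. That constant grows like $\frac14\log M$.

### 1.1 *Related Work*

Tripathi and Modiano [2] learn update schedules under time-varying age costs. Bandit methods for choosing restart or replacement times appear in [3,4]. The results closest to ours come from the general theory of structured bandits.

Graves and Lai [5] express the optimal coefficient of $\log T$ as an optimization problem, and policies such as those of [6,7] aim at its value. Our constant at hard instances is theirs, and the lower bound there is the standard argument. The idea of tracking an estimated solution with some forced sampling is also taken from this literature [6].

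Bounded regret is studied in [8–10], and our easy case follows the principle of Lattimore and Munos [9]. They also identify ambiguous parameters covered by neither their upper nor their lower bound. In a two-armed example they obtain finite regret at such parameters, pay a $\log\log(1/\theta)$ factor at nearby parameters $\theta$, and leave open whether that factor is needed. We prove that a loss of this type is unavoidable in the update model and compute the trade-off. Jun and Zhang [10] combine bounded regret with constant-factor asymptotic optimality for finite classes. Their $\Omega(\log\log T)$ bound concerns pulls of an arm that the Graves–Lai solution does not use. We know of no earlier matching triple-logarithmic regret bounds.

Our lower bound uses disjoint events at many time scales, as do iterated-logarithm lower bounds for sequential tests [11,12]. We combine this with a second change of measure on the ages that the best period never reaches. Lemma 1 is a deviation bound of a known type [13,14]. Scaling the required evidence with the loss at stake is in the spirit of Grünwald's e-posterior [15].

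## 2. Setting

### 2.1 *System Model*

We use the round-based model of [1]. Fix $M\ge2$ and known costs $0\le c_1\le\dots\le c_M$. The unknown reward vector $\mu$ belongs to
$$\Theta=\{\nu\in[0,1]^M:\nu_1\ge\dots\ge\nu_M\}.$$
A round played with arm $j$ lasts $j$ slots and ends with an update of cost $c_j$. In its $k$-th slot, the scheduler receives and observes an independent Bernoulli$(\mu_k)$ reward.

Policies may be randomized. Our lower bounds also allow them to decide slot by slot when to end a round. **Except in Theorem 4, policies are not told the horizon.**

### 2.2 *Performance Metric*

For $\theta\in[0,1]^M$, the score of arm $j$, its gap per slot and its gap per round are
$$g_j(\theta)=\frac{\sum_{k\le j}\theta_k-c_j}{j},\qquad \Delta_j(\theta)=\max_l g_l(\theta)-g_j(\theta),\qquad D_j(\theta)=j\Delta_j(\theta).$$
An omitted argument means $\theta=\mu$.

**Definition 1 (Regret).** *If $N_j(T)$ rounds with arm $j$ are completed in the first $T$ slots, then*
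$$R_\mu(T)=\sum_jD_j\,\mathbb E_\mu N_j(T).$$

This differs from the utility regret of [1] only through the initial update and unfinished rounds. The difference is bounded by a constant depending on $M$ and $c$, so it affects none of our results.

**Assumption 1.** *The instance $\mu$ under study has a unique optimal arm, denoted by $i$.*

We write $\Delta_{\min}=\min_{j\ne i}\Delta_j$. Logarithms are natural, $d(x,y)$ is the Bernoulli KL divergence, and $0\cdot\infty=0$.

### 2.3 *Policy Classes*

An *envelope* is a nondecreasing function $\psi:\mathbb N\to[1,\infty)$. Put
$$L(t)=1+\log(1+\log t),\qquad \Lambda(t)=\log\frac{\sqrt{L(t)}}{\psi(t)}.$$
The envelope is *regular* if $\Lambda$ is nonnegative and nondecreasing. For $0\le\alpha\le\frac12$, the envelope $\psi=L^\alpha$ is regular and has $\Lambda=(\frac12-\alpha)\log L$.

**Definition 2.** *A policy is $\psi$-robust if, for some $B$, we have $R_\nu(T)\le B\psi(T)\sqrt T$ for all $\nu\in\Theta$ and all $T$. It is consistent if $R_\nu(T)=o(T^\beta)$ for all $\beta>0$ and all $\nu\in\Theta$ with a unique optimal arm.*

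### 2.4 *Goal*

We seek the smallest possible growth of $R_\mu(T)$, including its leading constant, for policies in these classes.

## 3. Main Results and Discussion

### 3.1 *Easy, Critical and Hard Instances*

For $j>a$, define
$$h_{a,j}(\theta)=\frac{\sum_{k\le a}\theta_k+(j-a)\theta_a-c_j}{j}-g_a(\theta).$$
This is the advantage arm $j$ would have over arm $a$ if rewards stopped decaying at age $a$. Write $h_j=h_{i,j}(\mu)$, so that
$$jh_j=(j-i)(\mu_i-g_i)-(c_j-c_i).$$
For $\nu\in\Theta$ and $j>i$, monotonicity gives
$$g_j(\nu)-g_i(\nu)\le h_{i,j}(\nu)\le h_j+2\max_{k\le i}|\nu_k-\mu_k|.\tag{1}$$

**Definition 3.** *An instance satisfying Assumption 1 is:*

- ***hard** if some $h_j>0$, in which case $J=\{j>i:h_j>0\}$;*
- ***critical** if $i<M$, $\max_{j>i}h_j=0$ and $\mu_1>\mu_i$, in which case $J=\{j>i:h_j=0\}$;*
- ***easy** otherwise.*

The information supplied by $\eta_l$ plays of each arm $l>a$ is measured by
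$$I_a(\eta;\theta,\nu)=\sum_{l>a}\eta_l\sum_{k=a+1}^l d(\theta_k,\nu_k).$$
For hard or critical $\mu$, let
$$\mathcal B=\Big\{\nu\in\Theta:\ \nu_k=\mu_k\text{ for }k\le i,\ \ \max_{j\in J}g_j(\nu)\ge g_i(\nu)\Big\},$$
$$C(\mu)=\inf\Big\{\sum_{l>i}\eta_lD_l:\ \eta\ge0,\ \ I_i(\eta;\mu,\nu)\ge1\text{ for all }\nu\in\mathcal B\Big\}.\tag{2}$$
Every $\nu\in\mathcal B$ differs from $\mu$ by at least $\Delta_{\min}$ in some coordinate. A large $\eta_M$ is therefore feasible, and $C(\mu)<\infty$. At a critical instance, with $j_0=\min J$, Lemma 4 gives
$$C(\mu)=\min_{l>i}\frac{D_l}{\sum_{k=i+1}^{\min(l,j_0)}d(\mu_k,\mu_i)}>0,\tag{3}$$
where a ratio with zero denominator is infinite.

**Remark 1.** If $2\le i<M$, optimality of $i$ gives $\mu_i-g_i>c_i-c_{i-1}$. The local concavity assumed for the lower bound of [1] then makes the instance hard. The ten-arm instance printed in the simulations of [1] is easy: it has $i=3$, $\mu_3-g_3<0.043$, and $(c_j-c_3)/(j-3)>0.078$ for all $j>3$.

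### 3.2 *Our Policy: Clear-or-Explore*

Before round $r$, let $n_k$ and $\hat\mu_k$ be the number and mean of the rewards seen at age $k$. Define
$$Z(\nu)=\sum_{k=1}^M\big[n_kd(\hat\mu_k,\nu_k)-4L(n_k)\big]^+,\qquad \phi(x)=e^x\Big(1+\frac{x}{3M}\Big)^{-3M}.$$
The function $\phi$ increases from $\phi(0)=1$ to $\phi(\infty)=\infty$. Arm $a$ is *cleared* if
$$\phi(Z(\nu))\ \ge\ \frac{\sqrt r}{\psi(r)}\Delta_a(\nu)+r\Delta_a(\nu)^3\qquad\text{for all }\nu\in\Theta.\tag{4}$$
Thus little evidence is required against a vector under which $a$ loses little.

Exploration takes place in batches. Let $\mathcal U(a,J',x,\rho)$ be the compact set of pairs $(\theta,\nu)\in[0,1]^M\times\Theta$ such that
$$\|\theta-x\|_\infty\le\rho,\qquad \max_{k\le a}|\nu_k-x_k|\le\rho,\qquad g_j(\nu)\ge g_a(\nu)\text{ for some }j\in J'.$$
With $\rho_q=q^{-1/6}$, **batch $q$** has three steps.

**(a)** If $n_M<\sqrt q$, play arm $M$ once.

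**(b)** Let $a$ maximize $g_a(\hat\mu)$. Let $\hat J=\{j>a:h_{a,j}(\hat\mu)>\sqrt{\rho_q}\}$ if this set is nonempty, and otherwise let $\hat J=\{j>a:h_{a,j}(\hat\mu)\ge-\sqrt{\rho_q}\}$. Among vectors in $\{0,\frac1q,\frac2q,\dots,q\}^M$ supported on $l>a$, choose $\eta^q$ to minimize $\sum_l\eta_lD_l(\hat\mu)$ subject to
$$I_a(\eta;\theta,\nu)\ge1\quad\text{on }\mathcal U(a,\hat J,\hat\mu,2\rho_q).$$
If no vector is feasible, set $\eta^q=0$.

**(c)** Play each arm $l$ exactly $\lceil\sum_{s\le q}\eta^s_l\rceil-\lceil\sum_{s<q}\eta^s_l\rceil$ times.

We also need a fallback. For $M$ arms with i.i.d. rewards in $[0,1]$, MOSS [16] run for $n$ rounds has expected pseudo-regret at most $49\sqrt{Mn}$. Our *fallback* runs MOSS on blocks of doubling length and sees only its own rounds. After a round with arm $j$ and total utility $U$, it is given the reward $(U/j+c_M)/(1+c_M)$.

**Algorithm 1: Clear-or-Explore**

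```
Play arm M in round 1 and set q = 0.
Repeat, with r the index of the next round:
    if some arm is cleared:    play a cleared arm
    else if q + 1 <= r^(1/4):  set q = q + 1 and run batch q
    else:                      play one round of the fallback
```

**Theorem 1.** *For every regular envelope $\psi$, Algorithm 1 is $\psi$-robust. At each instance satisfying Assumption 1:*

1. *if $\mu$ is easy, then $R_\mu(T)=O(1)$;*
2. *if $\mu$ is critical, then $R_\mu(T)\le(C(\mu)+\gamma)\Lambda(T)+O(1)$ for every $\gamma>0$;*
3. *if $\mu$ is hard, then $R_\mu(T)\le(C(\mu)+\gamma)\log T+O(1)$ for every $\gamma>0$.*

*In particular, the policy is consistent.*

The $O(1)$ terms depend on $\mu,c,M,\gamma$. The policy serves to show that the lower bounds below are exact, and we have not optimized these terms or its running time.

### 3.3 *Lower Bounds on Regret*

Part 1 of the next theorem is our main result.

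**Theorem 2.**

1. *Let $\mu$ be critical, and let $\psi$ be any envelope with $\Lambda(T)\to\infty$. Every $\psi$-robust policy satisfies*
$$\liminf_{T\to\infty}\frac{R_\mu(T)}{\Lambda(T)}\ge C(\mu).$$
2. *Let $\mu$ be hard. Every consistent policy satisfies $\liminf_{T\to\infty} R_\mu(T)/\log T\ge C(\mu)$.*

Taking $\psi=L^\alpha$ in Theorems 1 and 2 gives the table in Section 1. The coefficient does not depend on the constant $B$ in the worst-case guarantee.

**Example.** Let $\mu=(1,\frac12,0)$ and $c=(0.7,0.8,0.95)$. Then $i=2$, $h_3=0$, $D_3=\frac12$ and $d(\mu_3,\mu_2)=\log2$. Among horizon-free policies with worst-case regret $O(\sqrt T)$, the optimal regret at this instance is
$$(1+o(1))\,\frac{\log\log\log T}{4\log2}.$$

**Remark 2.** A policy with bounded regret at even one critical instance must satisfy
$$\limsup_{T\to\infty}\ \sup_{\nu\in\Theta} \frac{R_\nu(T)}{\sqrt{T\log\log T}}>0.$$
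Otherwise Theorem 2 would apply with $\psi(T)=\max\{1,\max_{t\le T}\sup_\nu R_\nu(t)/\sqrt t\}$.

### 3.4 *The Best Gap-Dependent Constant*

**Theorem 3.** *For each $M\ge2$, the supremum of $\Delta_{\min}C(\mu)$ over all cost vectors and hard instances is*
$$\kappa_M=\frac14+\sum_{k=3}^M\frac1{4k-2}=\frac14\log M+O(1).$$
*The supremum is unchanged if costs must be strictly increasing and lie in $[0,1]$. For hard instances with $i=M-1$, we have $C(\mu)\le1/(2M\Delta_{\min})$.*

Algorithm 1 therefore has regret at most $(\kappa_M+o(1))\log T/\Delta_{\min}$ under Assumption 1. Any policy with a guarantee of this form is consistent, so by Theorem 2 no smaller constant holds for all costs and instances. For $M=10$, the leading constant falls from $80$ to about $0.65$.

The case $i=M-1$ is singled out in [1] as one where their bounds match in $M$. Theorem 3 shows that the factor $M$ in the upper bound is unnecessary there too.

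### 3.5 *Known Horizon*

The triple logarithm arises because the worst-case guarantee must hold at all times.

**Theorem 4.** *There are policies $\pi_T$, one for each horizon $T$, whose regret at time $T$ is $O(\sqrt T)$ uniformly over $\Theta$ and is bounded in $T$ at each easy or critical instance.*

## 4. Proofs

We draw the rewards in advance as independent i.i.d. sequences, one for each age. Let $\hat\mu_{k,n}$ be the mean of the first $n$ rewards at age $k$. We use standard information inequalities [17], including Pinsker's inequality $d(x,y)\ge2(x-y)^2$.

### 4.1 *Proof of Theorem 1*

All the randomness in the estimates is controlled by one variable. Define
$$V_k=\sup_{n\ge1}\big[n\,d(\hat\mu_{k,n},\mu_k)-4L(n)\big]^+,\qquad V=\sum_kV_k,\qquad W=\phi(V).$$

**Lemma 1.** *$\mathbb E_\mu W$ is bounded by a constant depending only on $M$.*

*Proof.* If $\mu_k\in\{0,1\}$, then $V_k=0$. Otherwise, for $u,y>0$,
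$$\mathbb P\big(\exists n\ge u:\ d(\hat\mu_{k,n},\mu_k)\ge y\big)\le2e^{-uy}.$$
This follows from Ville's inequality for the likelihood ratio of Bernoulli$(p)$ to Bernoulli$(\mu_k)$, applied to each solution $p$ of $d(p,\mu_k)=y$.

Let $x\ge1$ and $\beta=1+1/x$. Apply the bound on each range $\beta^m\le n<\beta^{m+1}$. Since $\beta\le2$, $x/\beta\ge x-1$ and $\log\beta\ge1/(1+x)$,
$$\mathbb P(V_k>x)\le\sum_{m\ge0}2e^{-(x+4L(\beta^m))/\beta}\le2e^{-1-x}\sum_{m\ge0}(1+m\log\beta)^{-2}\le(2+x)e^{-x}.$$
The final bound holds trivially for $0\le x<1$.

The function $f(x)=e^x(1+x)^{-3}$ satisfies $f'\le f$. Hence
$$\mathbb Ef(V_k)\le1+\int_0^\infty\frac{2+x}{(1+x)^3}\,dx=\frac52.$$
By the AM–GM inequality, $W\le27^M\prod_kf(V_k)$. The $V_k$ are independent, which proves the lemma. ∎

**Robustness.** We always have $Z(\mu)\le V$. Taking $\nu=\mu$ in (4) shows that an arm $a$ cleared in round $r$ satisfies
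$$\Delta_a\le W\psi(r)/\sqrt r\qquad\text{and}\qquad r\Delta_a^3\le W.\tag{5}$$
There are at most $T$ rounds in $T$ slots, so cleared rounds contribute at most $2M\psi(T)\sqrt T\,\mathbb EW$ to the regret.

The first $q$ batches contain at most $2Mq^2$ rounds. At most $T^{1/4}$ batches start by round $T$, so batches contribute $O(\sqrt T)$.

Each fallback round receives fresh rewards. These rounds thus form an initial segment of an ordinary $T$-round run of the fallback. Gaps are nonnegative, so they too contribute $O(\sqrt T)$. All these bounds are uniform over $\Theta$.

**A fixed instance.** Now fix $\mu$ satisfying Assumption 1 and $\gamma\in(0,1)$. Below, $K$ denotes deterministic constants depending only on $\mu,c,M,\gamma$, which may change from line to line. The constants $K_0,K_1,K_2\ge1$ are of the same kind and are chosen sufficiently large in that order. From the form of $\phi$, any fixed power of $1+V$ is at most $KW$, and $V\le2\log W+K$.

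Pinsker's inequality gives $2n(\hat\mu_{k,n}-\mu_k)^2\le V+4L(n)$. Hence $|\hat\mu_{k,n}-\mu_k|\le n^{-1/3}$ for $n\ge K(1+V)^3$. After step (a) of batch $q$, every $n_k$ is at least $\sqrt q$, by induction on $q$. With $q_0=\lceil K_0(1+V)^6\rceil$, it follows that
$$\|\hat\mu-\mu\|_\infty\le\rho_q\quad\text{at all times after step (a) of any batch }q\ge q_0.\tag{6}$$

**Lemma 2.** *Let $\mu$ be hard or critical. For $K_0$ large, every batch $q\ge q_0$ satisfies*
$$\sum_l\eta_l^qD_l\le C(\mu)+\gamma\qquad\text{and}\qquad I_i(\eta^q;\cdot,\cdot)\ge1\text{ on }\mathcal U(i,J,\mu,\rho_q).$$

*Proof.* By (6), step (b) selects $a=i$. Also $|h_{i,j}(\hat\mu)-h_j|\le2\rho_q<\sqrt{\rho_q}$, while $2\sqrt{\rho_q}$ is below every nonzero $|h_j|$. Hence $\hat J=J$. Moreover,
$$\mathcal U(i,J,\mu,\rho_q)\subseteq\mathcal U(i,J,\hat\mu,2\rho_q)\subseteq\mathcal U(i,J,\mu,3\rho_q).\tag{7}$$

Slightly scale up a nearly optimal vector in (2). This gives a deterministic $\eta$ of cost less than $C(\mu)+\gamma$ with $I_i(\eta;\mu,\nu)>1$ on $\mathcal B$. The set of pairs on which $I_i(\eta;\cdot,\cdot)\le1$ is closed, because $d$ is lower semicontinuous. The compact sets $\mathcal U(i,J,\mu,\rho)$ decrease to $\{\mu\}\times\mathcal B$ as $\rho\downarrow0$, so they avoid this closed set for small $\rho$.

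By (7), $\eta$ rounded up to the grid is feasible in step (b) when $K_0$ is large. Rounding adds $O(1/q)$ to its cost, and $D_l(\hat\mu)/D_l=1+O(\rho_q)$ for $l>i$. The minimizer $\eta^q$ thus has true cost at most $C(\mu)+\gamma$. The first inclusion in (7) gives the other claim. ∎

**Lemma 3.** *After round $K_1W$, every round outside a batch uses arm $i$. The number $q_T$ of batches started in the first $T$ rounds satisfies*
$$q_T\le(1+\gamma)^2\ell(T)+KW,$$
*where $\ell(T)$ is $0$, $\Lambda(T)$ or $\log T$ for easy, critical or hard $\mu$, respectively.*

*Proof.* Consider a pass through the loop in round $r$, with $q\le r^{1/4}$ batches completed, at which no arm is cleared. Choose $\nu$ violating (4) for arm $i$, and write $Z=Z(\nu)$. Then $\Delta_i(\nu)>0$ and $\phi(Z)\le Kr$, so
$$Z\le(1+\gamma)\log r+K.\tag{8}$$

*Step 1: rounds outside batches.* Since $\Delta_i(\nu)>0$, some $k$ has $|\nu_k-\mu_k|\ge\Delta_{\min}/2$. If $q\ge q_0$, then $|\hat\mu_k-\nu_k|\ge\Delta_{\min}/4$ by (6), and so
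$$Z\ge n_k\Delta_{\min}^2/8-4L(n_k)\ge\sqrt q\,\Delta_{\min}^2/16.\tag{9}$$

A fallback round requires $q+1>r^{1/4}$. If $q<q_0$, this gives $r<q_0^4\le KW$. If $q\ge q_0$, then (8) and (9) give $r\le K$. By (5), a suboptimal arm can be cleared only when $r\le W/\Delta_{\min}^3$. This proves the first assertion.

*Step 2: locating $\nu$.* Suppose from now on that $r\ge K_2W$. At most $K_1W+2Mq^2$ earlier rounds used an arm other than $i$. Hence
$$r/2\le n_k\le r\quad(k\le i),\qquad n_k\le K_1W+2Mq^2\quad(k>i).\tag{10}$$
Put $\epsilon=\max_{k\le i}|\nu_k-\mu_k|$. Pinsker's inequality, applied to both $\hat\mu_k-\nu_k$ and $\hat\mu_k-\mu_k$, gives
$$r\epsilon^2\le2Z+2V+16L(r).\tag{11}$$
The right side is at most $K(1+\log r)$, with $K$ independent of $K_2$. For $K_2$ large we therefore have $2\epsilon\le r^{-1/3}$, and $2\epsilon$ is smaller than $\Delta_{\min}$ and every nonzero $|h_j|$.

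Let $j$ be optimal for $\nu$. The scores of arms up to $i$ change by at most $\epsilon$ between $\mu$ and $\nu$, so $j>i$. By (1),
$$0<\Delta_i(\nu)\le h_j+2\epsilon,$$
and thus $h_j\ge0$.

*Step 3: two estimates.* Suppose that $h_j=0$. Then $\Delta_i(\nu)\le2\epsilon$. The violation of (4), together with (11) and $\Lambda\ge0$, gives
$$\phi(Z)\le1+\frac{2\epsilon\sqrt r}{\psi(r)}\le K\sqrt{(1+Z)(1+V)}\;e^{\Lambda(r)}.$$
Taking logarithms,
$$Z\le(1+\gamma)\Lambda(r)+K(1+V)\qquad\text{if }h_j=0.\tag{12}$$

Suppose instead that $\mu$ is hard or critical and $j\in J$. For $q_0\le s\le q$, we have $\epsilon\le\rho_s$, so (6) gives $(\hat\mu,\nu)\in\mathcal U(i,J,\mu,\rho_s)$. By step (c) and Lemma 2,
$$\sum_{k>i}n_kd(\hat\mu_k,\nu_k)\ge\sum_{s=q_0}^qI_i(\eta^s;\hat\mu,\nu)\ge q-q_0.$$
By (10), $Z\ge q-q_0-4M\,L(K_1W+2Mq^2)$. Therefore
$$q\le(1+\gamma)Z+KW\qquad\text{if }j\in J.\tag{13}$$

*Step 4: the three types.*

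- If $\mu$ is easy, then $h_j\ge0$ forces $h_j=0$ and $\mu_1=\mu_i$. These imply $c_j/j=c_i/i$. Since $\nu$ is nonincreasing, $g_j(\nu)\le g_i(\nu)$, a contradiction. No such pass occurs.
- If $\mu$ is critical, then $h_j=0$ and $j\in J$. By (12) and (13), $q\le(1+\gamma)^2\Lambda(r)+KW$.
- If $\mu$ is hard and $j\in J$, then (8) and (13) give $q\le(1+\gamma)^2\log r+KW$. If $j\notin J$, then $h_j=0$, and (9) and (12) give $q\le K\Lambda(r)^2+KW\le\log r+KW$.

Every batch starts at a pass with no cleared arm, and at most $K_2W$ batches start before round $K_2W$. Since $\ell$ is nondecreasing, the bound on $q_T$ follows. ∎

*Proof of Theorem 1.* Robustness was proved above. By Lemma 3, the gaps of the rounds outside batches sum to at most $KW$.

At an easy instance, no batch starts from round $K_2W$ on. The batches then contain at most $2M\sqrt{K_2W}$ rounds, and Lemma 1 gives bounded regret.

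Otherwise, step (a) is used at most $\sqrt{q_T}$ times, at total cost at most $\gamma q_T+K$. By Lemma 2, step (c) costs at most $Kq_0^2+(C(\mu)+\gamma)q_T+K$. Lemmas 1 and 3 now give
$$R_\mu(T)\le(C(\mu)+2\gamma)(1+\gamma)^2\ell(T)+K.$$
Since $\gamma$ is arbitrary, the theorem follows. ∎

### 4.2 *Proof of Theorem 2*

We first construct the alternative instances.

**Lemma 4.** *Let $\mu$ be critical and $j_0=\min J$. Then $0<\mu_i<1$, and (3) holds. Let $p$ be the first index with $\mu_p=\mu_i$. Define $\mu^\epsilon$ by setting coordinates $p,\dots,i$ of $\mu$ to $\mu_i+\epsilon$. Define $\nu^\epsilon$ by setting coordinates $p,\dots,j_0$ of $\mu$ to $\mu_i+\epsilon$. There is $b>0$ such that, for small $\epsilon>0$, both vectors lie in $\Theta$ and $\Delta_i(\nu^\epsilon)\ge b\epsilon$.*

*Proof.* Since $\mu_1>\mu_i$, we have $\mu_i<1$ and $p\ge2$. Since $h_{j_0}=0$ and $\Delta_{j_0}>0$, we have $\mu_{j_0}<\mu_i$, so $\mu_i>0$.

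Every $\nu\in\mathcal B$ must equal $\mu_i$ on coordinates $i+1,\dots,j_0$. Also $\nu^0\in\mathcal B$. The constraints in (2) therefore reduce to the single linear constraint given by $\nu^0$. Its coefficients are finite and not all zero, which proves (3).

Both vectors are nonincreasing when $\epsilon\le\mu_{p-1}-\mu_i$. Finally,
$$g_{j_0}(\nu^\epsilon)-g_i(\nu^\epsilon)=\epsilon(p-1)\Big(\frac1i-\frac1{j_0}\Big).\qquad∎$$

*Proof of Theorem 2, part 1.* Fix $\gamma\in(0,\frac13)$, and write $C=C(\mu)$ and $\Lambda=\Lambda(T)$. Limits are taken as $T\to\infty$, and $K$ denotes constants independent of $T$. Set
$$H=\lfloor\sqrt{\log T}\rfloor,\qquad t_m=H^{m+1}\ \ (0\le m\le H),\qquad z=\psi(T)e^{(1-\gamma)\Lambda}=\sqrt{L(T)}\,e^{-\gamma\Lambda}.$$
For large $T$ we have $t_H\le T$. Since $\log H\sim L(T)/2$ and $\Lambda\to\infty$,
$$z^2=o(\log H).\tag{14}$$

Let $S(t)=\sum_jD_j(\mu)N_j(t)$, and consider the decreasing events
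$$A_m=\{S(t_m)\le(1-3\gamma)C\Lambda\}.$$
We will show that $\mathbb P_\mu(A_H)\to0$.

The events $A_{m-1}\setminus A_m$ are disjoint. We can therefore choose a deterministic $m=m(T)\in\{1,\dots,H\}$ with
$$\mathbb P_\mu(A_{m-1}\setminus A_m)\le1/H.\tag{15}$$
Put $\epsilon=z/\sqrt{t_m}$, which tends to zero. Let $P,Q,Q'$ be the laws under $\mu,\mu^\epsilon,\nu^\epsilon$, respectively. A subscript $t$ restricts a law to the first $t$ slots. By the chain rule,
$$\mathrm{KL}(Q_t\|P_t)\le t\,d(\mu_i+\epsilon,\mu_i)\le\frac{t\epsilon^2}{\mu_i(1-\mu_i)}.\tag{16}$$

*Step 1: $P$ and $Q$ are indistinguishable at time $t_{m-1}$.* At that time, (16) is at most $Kz^2/H=o(1)$. By Pinsker's inequality,
$$P(A_{m-1})\le Q(A_{m-1})+o(1).\tag{17}$$

*Step 2: under $Q$, the threshold is rarely crossed between $t_{m-1}$ and $t_m$.* For any event $E$ determined by the first $t_m$ slots, data processing gives
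$$Q(E)\log\frac1{P(E)}\le\mathrm{KL}(Q_{t_m}\|P_{t_m})+\log2.$$
Using (14)–(16),
$$Q(A_{m-1}\setminus A_m)\le\frac{Kz^2+\log2}{\log H}=o(1).\tag{18}$$

*Step 3: robustness makes $A_m$ rare under $Q'$.* On $A_m$, completed rounds with arms other than $i$ occupy at most $K\Lambda=o(t_m)$ slots. Thus $iN_i(t_m)\ge t_m/2$ for large $T$. By Lemma 4,
$$B\psi(T)\sqrt{t_m}\ge R_{\nu^\epsilon}(t_m)\ge\tfrac12b\epsilon t_m\,Q'(A_m).$$
Hence
$$Q'(A_m)\le(2B/b)\,e^{-(1-\gamma)\Lambda}.\tag{19}$$

*Step 4: $A_m$ is also rare under $Q$.* The vectors $\mu^\epsilon$ and $\nu^\epsilon$ differ only at ages $i<k\le j_0$. There $\nu^\epsilon_k=\mu_i+\epsilon\in(0,1)$, so $Q_{t_m}\ll Q'_{t_m}$. Let $n_k$ be the number of rewards seen at age $k$ by time $t_m$. The log-likelihood ratio is
$$Y=\sum_{k=i+1}^{j_0}\sum_{n=1}^{n_k}Y_{k,n}.$$
Under $Q$, each sequence $(Y_{k,n})_{n\ge1}$ is i.i.d. with mean $d(\mu_k,\mu_i+\epsilon)$ and variance at most $K$.

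We have $n_k\le1+\sum_{l\ge k}N_l(t_m)$. On $A_m$, this gives $n_k\le K\Lambda$ for $k>i$. By (3), it also gives
$$\sum_{k=i+1}^{j_0}n_kd(\mu_k,\mu_i)\le\frac{S(t_m)}{C}+K\le(1-3\gamma)\Lambda+K.$$
Replacing $\mu_i$ by $\mu_i+\epsilon$ changes the left side by $o(\Lambda)$. By Kolmogorov's maximal inequality, with $Q$-probability $1-o(1)$, all centered partial sums of the $Y_{k,n}$ of length at most $K\Lambda$ are at most $\Lambda^{2/3}$. Therefore
$$Q\big(A_m\cap\{Y>(1-2\gamma)\Lambda\}\big)=o(1).$$
Changing measure on the rest of $A_m$ and using (19),
$$Q(A_m)\le e^{(1-2\gamma)\Lambda}Q'(A_m)+o(1)=o(1).\tag{20}$$

Combining (17), (18) and (20), we obtain
$$P(A_H)\le P(A_{m-1})\le Q(A_{m-1}\setminus A_m)+Q(A_m)+o(1)=o(1).$$
Thus $R_\mu(T)\ge\mathbb E_\mu S(t_H)\ge(1-o(1))(1-3\gamma)C\Lambda$. Letting $\gamma\downarrow0$ completes the proof. ∎

*Proof of Theorem 2, part 2.* We may assume that the lower limit is finite. Pass to a subsequence attaining it on which $\mathbb E_\mu N_l(T)/\log T\to\eta_l$ for all $l>i$. It suffices to show that $\eta$ is feasible in (2).

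Let $G$ be the set of $\nu$ that agree with $\mu$ up to age $i$ and satisfy
$$\mu_i>\nu_{i+1}>\dots>\nu_M>0,\qquad\Delta_i(\nu)>0.$$
Take $\nu\in G$ with a unique optimal arm, and let $A=\{iN_i(T)\ge T/2\}$. Consistency and Markov's inequality give $\mathbb P_\mu(A^c)+\mathbb P_\nu(A)=o(T^{\beta-1})$ for all $\beta>0$. By the Bretagnolle–Huber inequality and the chain rule, the same sum is at least
$$\tfrac12\exp\big(-(I_i(\eta;\mu,\nu)+o(1))\log T\big).$$
Hence $I_i(\eta;\mu,\nu)\ge1$.

The set $G$ is open in the last $M-i$ coordinates, and ties for the optimum in $G$ lie on finitely many hyperplanes. By continuity, the inequality holds throughout $G$.

Finally, let $\nu\in\mathcal B$ have $g_j(\nu)\ge g_i$ with $j\in J$. Since $h_j>0$, we have $\mu_i>0$, and some $\nu'\in G$ has $g_j(\nu')>g_i$. The segment $(\nu,\nu']$ lies in $G$. Each $d(\mu_k,\cdot)$ is continuous as a map into $[0,\infty]$, so the inequality passes to $\nu$. ∎

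### 4.3 *Proof of Theorem 3*

*Upper bound.* Let $F$ be the greatest convex minorant of $j\mapsto D_j^2$ on $\{i,\dots,M\}$, with vertices $i=v_0<v_1<\dots<v_m=M$. We have $F(i)=0$, and the slopes of $F$ are positive and nondecreasing. For $i<k\le M$, set
$$x_k=\frac1{2(F(k)-F(k-1))},\qquad\eta_k=x_k-x_{k+1}\ge0,$$
where $x_{M+1}=0$.

Each $\nu\in\mathcal B$ has $\sum_{k=i+1}^j(\nu_k-\mu_k)\ge D_j$ for some $j>i$. The Pinsker and Cauchy–Schwarz inequalities give
$$I_i(\eta;\mu,\nu)\ge2\sum_{k=i+1}^jx_k(\nu_k-\mu_k)^2\ge\frac{2D_j^2}{\sum_{k=i+1}^j1/x_k}=\frac{D_j^2}{F(j)}\ge1.$$
So $\eta$ is feasible. It vanishes away from the vertices, and summation by parts gives
$$C(\mu)\le\sum_{s=1}^mx_{v_s}(D_{v_s}-D_{v_{s-1}})=\frac12\sum_{s=1}^m\frac{v_s-v_{s-1}}{D_{v_s}+D_{v_{s-1}}}.$$
For $i=M-1$, the right side is $1/(2D_M)\le1/(2M\Delta_{\min})$. In general, $D_i=0$ and $D_j\ge j\Delta_{\min}$ for $j>i$, so
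$$2\Delta_{\min}C(\mu)\le1-\frac1{v_1}+\sum_{s=2}^m\frac{v_s-v_{s-1}}{v_s+v_{s-1}}.$$

Since $k(k-1)\ge2k-1$ for $k\ge3$,
$$1-\frac1{v_1}=\frac12+\sum_{k=3}^{v_1}\frac1{k(k-1)}\le\frac12+\sum_{k=3}^{v_1}\frac1{2k-1}.$$
The mean of $2k-1$ over $v_{s-1}<k\le v_s$ is $v_s+v_{s-1}$. By convexity of $1/x$,
$$\frac{v_s-v_{s-1}}{v_s+v_{s-1}}\le\sum_{k=v_{s-1}+1}^{v_s}\frac1{2k-1}.$$
Adding these bounds gives $\Delta_{\min}C(\mu)\le\kappa_M$.

*Lower bound.* Fix $0<\delta<1/(4M)$ and a strictly decreasing $\mu$ with entries in $(\frac12-\delta,\frac12+\delta)$. Choose $\Delta>0$ with $2\Delta<\min_k(\mu_{k-1}-\mu_k)$. Put $g=\frac12-\delta$ and
$$c_1=\mu_1-g,\qquad c_j=\sum_{k\le j}(\mu_k-g)+j\Delta\quad(j\ge2).$$
These costs are strictly increasing and lie in $[0,1]$. Arm 1 has score $g$, and all other arms have score $g-\Delta$. Also $h_j\ge(\mu_1-\mu_2)/2-\Delta>0$. The instance is thus hard, with $J=\{2,\dots,M\}$ and $\Delta_{\min}=\Delta$.

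Let $u_2=4$ and $u_k=2k-1$ for $k\ge3$, so that $\sum_{k=2}^ju_k=j^2$. For each $j\ge2$, raise $\mu_k$ by $\Delta u_k/j\le2\Delta$ for all $2\le k\le j$. The resulting vector is nonincreasing and gives arm $j$ score $g$, so it lies in $\mathcal B$.

On $(\frac12-\delta,\frac12+\delta)$ we have $d(x,y)\le\lambda(x-y)^2$, where $\lambda=2/(1-4\delta^2)$. Hence any feasible $\eta$, with $x_k=\sum_{l\ge k}\eta_l$, satisfies
$$\lambda\Delta^2\sum_{k=2}^jx_ku_k^2\ge\sum_{k=2}^ju_k\qquad(2\le j\le M).$$
Set $w_2=1/8$, $w_k=u_k^{-2}$ for $3\le k\le M$, and $w_{M+1}=0$. Multiply the $j$-th inequality by $w_j-w_{j+1}\ge0$ and sum over $j$. This gives
$$\lambda\Delta^2\Big(2x_2+\sum_{k=3}^Mx_k\Big)\ge\sum_{k=2}^Mw_ku_k=2\kappa_M.$$
The cost of $\eta$ is $\Delta\sum_{l\ge2}l\eta_l=\Delta(2x_2+\sum_{k\ge3}x_k)$. Therefore $\Delta_{\min}C(\mu)\ge(1-4\delta^2)\kappa_M$. Letting $\delta\downarrow0$ completes the proof. ∎

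### 4.4 *Proof of Theorem 4*

Only rounds $r\le T$ and sample sizes $n\le T$ matter. In Algorithm 1, replace $\psi(r)$ by $(T/r)^{1/4}\ge1$. In the definitions of $Z$ and $V$, replace $L(n)$ by $\min\{L(n),L(T/n)\}$ and restrict to $n\le T$. The proof in Section 4.1 changes in three places.

1. In Lemma 1, also use the ranges $T\beta^{-m-1}<n\le T\beta^{-m}$, on which $L(T/n)\ge L(\beta^m)$. The tail bound doubles, so $\mathbb EW$ is bounded uniformly in $T$ and $\mu$.
2. By (5), cleared rounds contribute at most $M\,\mathbb EW\sum_{r\le T}T^{1/4}r^{-3/4}=O(\sqrt T)$. Batches and fallback rounds contribute $O(\sqrt T)$ as before.
3. By (10), inequality (11) also holds with $L(2T/r)$ in place of $L(r)$. Since $L(2T/r)\le K\sqrt{T/r}=K\psi(r)^2$, inequality (12) becomes $Z\le K(1+V)$.

The new penalty is no larger than the old one, so all other estimates hold with constants independent of $T$. Lemma 3 thus holds with $\ell=0$ at both easy and critical instances. The final step of Section 4.1 then gives bounded regret. ∎
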